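\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{On the cost of summarizing hypercubes by a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of hypercubes is usually summarized by a hypercube, although the Hausdorff distance
would allow any compact set as a centre. We ask by what factor this convention can inflate the
$L_p$ dispersion. The factor is $1$ if and only if the underlying norm is a weighted maximum
norm. In the Euclidean plane it is exactly $(1+2\sqrt2)/3$ for every finite $p$, and
$(1+\sqrt2)/2$ for $p=\infty$. In Euclidean dimension $k$, the corresponding values are
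$2-(\sqrt3+o(1))/\sqrt k$ and $2-(2+o(1))/\sqrt k$.
\end{abstract}

\section{Introduction}

An object described by $k$ interval-valued variables is a product
$X=\prod_{j=1}^k[a_j,b_j]$ with $a_j\le b_j$. Following Chavent and Saracco (2008), we call it
a hypercube, or a rectangle if $k=2$. These authors summarize a sample $X_1,\dots,X_n$ by means
of the criterion
\begin{equation}
S_p(C)=\left\{
\begin{array}{ll}
\left(\sum_{i=1}^n D(X_i,C)^p\right)^{1/p} & \mbox{for } 1\le p<\infty,\\
\max_{i} D(X_i,C) & \mbox{for } p=\infty .
\end{array}\right.
\end{equation}
A hypercube $C$ minimizing $S_p$ is a \emph{centrocube}, and the minimum measures the
dispersion. The first choice of $D$ that they discuss is the Hausdorff distance. We adopt it
throughout, for a given norm on $\R^k$.

The Hausdorff distance is defined between all nonempty compact sets, so the criterion itself
does not require the centre to be a hypercube. Is the best centre of a sample of hypercubes a
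hypercube? If not, how much of the measured dispersion is due to the shape imposed on the
centre? We study the worst-case ratio
\begin{equation}
R_p=\sup\ \frac{\min\{S_p(C)\;|\;C \mbox{ hypercube}\}}{\inf\{S_p(K)\;|\;K \mbox{ compact}\}},
\end{equation}
where the supremum is over all finite samples, repetitions allowed, whose members are not all
equal. It depends on $p$ and on the normed space only. We obtain:
\begin{itemize}
\item[-] the list of all norms for which $R_p=1$,
\item[-] the exact value of $R_p$ in the Euclidean plane, for every $p$,
\item[-] the exact asymptotic behaviour of $2-R_p$ for the $L_q$ norm on $\R^k$ as
$k\to\infty$, for every $p$ and every $1<q<\infty$.
\end{itemize}

Section \ref{sec:dist} expresses $R_p$ through support functions and shows that it is the same
for all finite $p$. Section \ref{sec:known} collects the bounds that follow from earlier work.
The first two results are given in section \ref{sec:main} and the third in section
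\ref{sec:high}. Section \ref{sec:conclu} discusses their consequences. The construction behind
the planar upper bound is carried out in the Appendix.

\section{Distances between hypercubes and compact sets} \label{sec:dist}

Let $\|\cdot\|$ be the norm on $\R^k$, $\mathbb{B}$ its unit ball and $\|\cdot\|_*$ the dual
norm. The distance $D(K,K')$ is the least $r$ such that $K\subset K'+r\mathbb{B}$ and
$K'\subset K+r\mathbb{B}$. The support function $h_K(u)=\max_{z\in K}\ps uz$ is subadditive,
and it is classical that
\begin{equation}
D(K,K')\ \ge\ \max_{\|u\|_*=1}|h_K(u)-h_{K'}(u)|, \label{eq:supp}
\end{equation}
with equality for convex sets. Hence a centre $K$ may always be replaced by its convex hull.
For a hypercube with midpoints $m_j$ and half-lengths $l_j$,
\begin{equation}
h_X(u)=\sum_{j=1}^k\big(m_ju_j+l_j|u_j|\big). \label{eq:box}
\end{equation}

Given a sample, we say that radii $r_1,\dots,r_n>0$ are \emph{admissible} if some compact set
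$K$ satisfies $D(X_i,K)\le r_i$ for all $i$. Their \emph{dilation factor} is
\begin{equation}
\lambda=\min_{C \mbox{\scriptsize\ hypercube}}\ \max_i\ \frac{D(X_i,C)}{r_i}. \label{eq:dil}
\end{equation}

By (\ref{eq:supp}) and (\ref{eq:box}), the function minimized in (\ref{eq:dil}) is the maximum
of a compact family of affine functions of the midpoints and half-lengths of $C$, namely
$\pm(h_{X_i}(u)-h_C(u))/r_i$ with $\|u\|_*=1$. The hypercubes form a closed convex cone. The
optimality condition at a minimizer therefore gives a finite convex combination of active
functions which is at least $\lambda$ on the whole cone. We absorb the factors $1/r_i$ into the
weights and normalize. This yields a random index $I$, sign $\zeta$ and vector $u$ with
$\|u\|_*=1$, taking finitely many values, such that
\begin{equation}
\E \zeta\big(h_{X_I}(u)-h_W(u)\big)\ \ge\ \lambda\,\E r_I
\quad\mbox{for every hypercube } W. \label{eq:cert}
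\end{equation}

\begin{lemma} \label{lem:p}
For every finite $p$, $R_p$ is the supremum of the dilation factor over all samples and all
admissible radii. For $p=\infty$, it is the same supremum restricted to equal radii. In
particular $1\le R_\infty\le R_1=R_p$ for all finite $p$.
\end{lemma}
{\it Proof: }
The case $p=\infty$ restates the definition. Let $p<\infty$ and let $\Lambda\ge R_\infty\ge1$
be the supremum. A compact set $K$ either belongs to the sample, or gives the admissible radii
$r_i=D(X_i,K)$. In both cases some hypercube satisfies $S_p(C)\le\Lambda S_p(K)$, so
$R_p\le\Lambda$.

Conversely, take admissible radii with factor $\lambda>0$, and let $w_i=P(I=i)$. By
(\ref{eq:cert}), $\sum w_iD(X_i,W)\ge\lambda\sum w_ir_i$ for every hypercube $W$. Form a new
sample with $\lceil Nw_ir_i^{1-p}\rceil$ copies of $X_i$. Jensen's inequality gives
$$
S_p(W)^p\ge N\sum_i w_ir_i\Big(\frac{D(X_i,W)}{r_i}\Big)^p\ge N\lambda^p\sum_i w_ir_i,
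$$
whereas $S_p(K)^p\le N\sum w_ir_i+\sum r_i^p$. Letting $N\to\infty$ shows that
$R_p\ge\lambda$. \cqfd

\section{Existing results on Hausdorff centres} \label{sec:known}

We have not found the ratio $R_p$ in the literature, but two lines of work bear on it.

\subsection{Centres of prescribed or free shape}
In symbolic data analysis the centre is a hypercube by definition. Chavent (2004) finds it
explicitly for the maximum norm and $p=\infty$. Chavent and Saracco (2008) compute it for
$k=1$ and $p=2$, and leave the other multidimensional Hausdorff centrocubes for further study.

Centres of free shape are studied by Ivanov, Tropin and Tuzhilin (2016) for $p=1$, and by van
Kreveld et al.\ (2020) for $p=\infty$. The second paper is the closest to ours in spirit. It
shows that forcing the centre of two planar sets to be connected can double $S_\infty$, and it
gives a sharp comparison of $\inf S_\infty$ with the diameter of a sample of planar convex sets.

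\subsection{General upper bounds}
Two bounds are elementary. The sample member closest to $K$ gives $R_p\le2$, by the triangle
inequality. The smallest hypercube containing $K$ gives $R_p\le k^{1/q}$ for the $L_q$ norm.

The factor (\ref{eq:dil}) is modelled on the expansion constant of Gr\"unbaum (1959, 1960).
Extending a result of Bohnenblust (1938), he proved that pairwise intersecting balls of a
$d$-dimensional normed space have a common point once their radii are multiplied by $2d/(d+1)$.
The same bound holds inside a convex cone, and $d=2k$ gives $R_p\le2-2/(2k+1)$. A hypercube
which is at least as close as $K$ to every hypercube is a best coapproximation of $K$, a notion
due to Franchetti and Furi (1972).

For the Euclidean norm, these arguments give $R_p\le\sqrt2$ in the plane, and a lower bound of
order $1/k$ for $2-R_p$. We shall see that neither is sharp.

\section{Main results} \label{sec:main}

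\subsection{Norms for which the centrocube is optimal}

\begin{theorem} \label{th:norm}
Fix $k\ge1$ and $1\le p\le\infty$. A norm on $\R^k$ satisfies $R_p=1$ if and only if
$\|z\|=\max_j c_j|z_j|$ for some positive $c_1,\dots,c_k$.
\end{theorem}
{\it Proof: }
For such a norm, $X+r\mathbb{B}$ is a hypercube whenever $X$ is. Let $O$ be the smallest
hypercube containing $K$. If $D(X,K)=r$, then $O\subset X+r\mathbb{B}$ and
$X\subset O+r\mathbb{B}$. Hence $S_p(O)\le S_p(K)$.

Conversely, suppose that $R_p=1$. Then $R_\infty=1$ by Lemma \ref{lem:p}. Let $\Phi$ be the set
of gradients of the norm at the unit vectors where it is differentiable. These vectors are
dense in the unit sphere, so $\|z\|=\sup_{\phi\in\Phi}\ps\phi z$ for all $z$. The set $\Phi$ is
symmetric and spans $\R^k$. It is thus enough to show that, in any basis
$\phi^1,\dots,\phi^k$ taken from $\Phi$, each vector has only one nonzero coordinate.

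Let $K$ be compact and let $Q\supset K$ be a hypercube. If $\phi$ is the gradient at the unit
vector $z$, then $\|\phi\|_*=\ps\phi z=1$, and $\|tz+w\|=t+\ps\phi w+o(1)$ as $t\to\infty$,
uniformly for bounded $w$. For large $T$, choose by continuity $t,t'>0$ such that the
hypercubes $\{-tz\}$ and $t'z+Q$ are at distance exactly $T$ from $K$. As $T\to\infty$,
$$
T=t+h_K(\phi)+o(1),\qquad T=t'+h_Q(\phi)-h_K(\phi)+o(1).
$$
For the second formula, note that every point of $K$ is within $t'$ of $t'z+Q$. By
(\ref{eq:supp}), a hypercube $C$ within distance $T$ of these two hypercubes satisfies
$$
t+h_C(\phi)\le T,\qquad t'+h_Q(\phi)-h_C(\phi)\le T,
$$
and so $h_C(\phi)=h_K(\phi)+o(1)$. Since $R_\infty=1$, for each large $T$ a single $C$ does
this for all the vectors $\pm\phi^1,\dots,\pm\phi^k$.

Now fix $i$, and let $K$ be the segment $[-y,y]$, where $\ps{\phi^i}y=1$ and
$\ps{\phi^{i'}}y=0$ for $i'\ne i$. We average the values of (\ref{eq:box}) at opposite vectors
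and let $T\to\infty$. A finitely generated cone being closed, there are $l_1,\dots,l_k\ge0$
with
$$
\sum_j l_j|\phi^i_j|=1,\qquad \sum_j l_j|\phi^{i'}_j|=0\quad(i'\ne i).
$$
So some coordinate $j(i)$ is nonzero in $\phi^i$ and zero in every other basis vector. The map
$i\mapsto j(i)$ is injective, hence bijective. It follows that $j(i)$ is the only nonzero
coordinate of $\phi^i$. \cqfd

\subsection{Exact values in the Euclidean plane}

\begin{theorem} \label{th:plane}
For the Euclidean norm on $\R^2$,
$$
R_p=\frac{1+2\sqrt2}{3}\approx1.276\quad(1\le p<\infty),\qquad
R_\infty=\frac{1+\sqrt2}{2}\approx1.207 .
$$
Moreover, for every compact $K$ there is a rectangle $C$ such that
\begin{equation}
D(X,C)\le\frac{1+2\sqrt2}{3}\,D(X,K)\quad\mbox{for every rectangle } X. \label{eq:dom}
\end{equation}
\end{theorem}
{\it Proof: }
We begin with the lower bounds. Let $d=(1,1)/\sqrt2$ and $d'=(1,-1)/\sqrt2$. Every rectangle
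satisfies $h_C(d)+h_C(-d)=h_C(d')+h_C(-d')$. So (\ref{eq:supp}) gives, for all rectangles $X$,
$Y$ and $C$,
\begin{equation}
D(X,C)+D(-X,C)+D(Y,C)+D(-Y,C)\ge2\big(h_X(d)-h_Y(d')\big). \label{eq:four}
\end{equation}
We apply this to two samples of the form $X,-X,Y,-Y$.
\begin{itemize}
\item Let $K$ be the convex hull of the points $\pm(2,2)$ and of the disc of radius $2$ centred
at $0$. Take $X=[-2,2]^2+d$ and $Y=[-2,0]\times[0,2]$. The vertices $\pm(2,-2)+d$ of $X$ have
norm $3$, the other two are within $1$ of $\pm(2,2)$, and $K+d\subset X$. Hence
$D(\pm X,K)\le1$. The disc and the points $\pm(2,2)$ are within $2$ of $Y$, and $Y$ is within
$1$ of the disc. Hence $D(\pm Y,K)\le2$. The four radii add up to $6$ and the right side of
(\ref{eq:four}) is $2(1+2\sqrt2)$. The dilation factor is at least $(1+2\sqrt2)/3$.
\item Let $K$ be the segment with endpoints $\pm(1,1)$. Take $X=[0,2]^2$ and
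$Y=[-1,1-\sqrt2]\times[\sqrt2-1,1]$. All four squares are within Hausdorff distance $\sqrt2$ of
$K$, and the right side of (\ref{eq:four}) is $2(2+\sqrt2)$. With these equal radii, the
dilation factor is at least $(1+\sqrt2)/2$.
\end{itemize}
Lemma \ref{lem:p} gives both lower bounds.

For the upper bound on $R_\infty$, let $K$ be convex with $D(X_i,K)\le1$ for all $i$. Let $O$
be the smallest rectangle containing $K$, and put $t=(2-\sqrt2)/4$. If one of the two intervals
defining $O$ has length less than $2t$, replace it by its midpoint. The resulting rectangle is
within distance $t$ of $K$, hence within $1+t<(1+\sqrt2)/2$ of each $X_i$. Otherwise, move the
four sides of $O$ inward by $t$, so that $h_C(u)=h_O(u)-t\|u\|_1$. For a unit vector $u$ we
have $-1\le h_O(u)-h_{X_i}(u)\le\|u\|_1$. Therefore
$$
D(X_i,C)\le\max\big(1+\sqrt2\,t,\ \sqrt2\,(1-t)\big)=\frac{1+\sqrt2}2 .
$$

The Appendix constructs a rectangle $C$ satisfying the inequality in (\ref{eq:dom}) for any
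given finite family of rectangles $X$. This is the upper bound for finite $p$. Each such
inequality defines a compact set of rectangles $C$, so (\ref{eq:dom}) follows from the finite
intersection property. \cqfd

\medskip

For $p=1$ the four squares of the first example attain $R_1$. For $p=2$, the six squares
$X,X,-X,-X,Y,-Y$ attain $R_2$, by (\ref{eq:four}) and the Cauchy--Schwarz inequality.

\section{The high-dimensional case} \label{sec:high}

We now equip $\R^k$ with the $L_q$ norm, where $1<q<\infty$ is fixed, and we set
$$
s=\frac q{q-1},\qquad \kappa=k^{1/q},\qquad \gamma=(2^s-1)^{1/s}.
$$
The dual norm is $\|\cdot\|_s$. In the Euclidean case, $\kappa=\sqrt k$ and $\gamma=\sqrt3$.

\begin{theorem} \label{th:high}
For the $L_q$ norm, $R_p\ge2\kappa/(\kappa+1)$ for all $k$ and $p$. As $k\to\infty$,
$$
R_p=2-\frac{\gamma+o(1)}{\kappa}\quad(1\le p<\infty),\qquad
R_\infty=2-\frac{2+o(1)}{\kappa}.
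$$
\end{theorem}

\subsection{Proof of the lower bounds}
Let $Q=[-\eta,\eta]^k$ with $\eta\ge0$, and let $e_1,\dots,e_k$ be the canonical basis. Take
$$
X_0=\{0\},\qquad X_j=Q+[-2e_j,2e_j],\qquad K=Q+\mathrm{conv}\{\pm e_1,\dots,\pm e_k\}.
$$
Then $D(X_j,K)\le1$ for $1\le j\le k$, and $D(X_0,K)$ equals
$r_0=((1+\eta)^q+(k-1)\eta^q)^{1/q}$. A hypercube $C$ with half-lengths $l_j$ satisfies
$D(X_j,C)\ge2+\eta-l_j$ and $D(X_0,C)\ge\|l\|_q\ge\frac\kappa k\sum l_j$. Hence
$$
\frac1k\sum_{j=1}^kD(X_j,C)+\frac1\kappa D(X_0,C)\ge2+\eta,
$$
and the dilation factor is at least $(2+\eta)/(1+r_0/\kappa)$. For $\eta=0$ the radii are
equal, which gives $R_\infty\ge2\kappa/(\kappa+1)$. For $\eta=\theta/\kappa$ the bound is
$$
2-\frac{2(1+\theta^q)^{1/q}-\theta+o(1)}\kappa ,
$$
and $2(1+\theta^q)^{1/q}-\theta=\gamma$ when $\theta=\gamma^{1-s}$. \cqfd

\medskip

Between hypercubes centred at $0$, the distance is $\max(\|(l-l')^+\|_q,\|(l'-l)^+\|_q)$. This
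norm was introduced by Bynum (1972), and our sample with $\eta=0$ is a finite version of his
example of a set without normal structure.

\subsection{Proof of the upper bounds}
Consider a sequence of dimensions $k\to\infty$ and, for each, a sample with admissible radii
and dilation factor $2-\varepsilon$. By Lemma \ref{lem:p}, we must show that
$\liminf\kappa\varepsilon\ge\gamma$, and that $\liminf\kappa\varepsilon\ge2$ if the radii are
equal. We may assume that $\varepsilon\le3/\kappa$ and, by scaling, that the smallest radius
is $1$.

Write $r_X$ for the radius of a sample member $X$, and $[X,Y](u)=h_X(u)-h_Y(u)$. By
(\ref{eq:box}) this is a sum of one term per coordinate, and by (\ref{eq:supp}),
\begin{equation}
|[X,Y](u)|\le(r_X+r_Y)\|u\|_s. \label{eq:two}
\end{equation}
If $w_jw'_j\ge0$ for all $j$, then $h_X(w)+h_X(w')=h_X(w+w')$, whereas
$h_K(w+w')\le h_K(w)+h_K(w')$. For any three sample members it follows that
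\begin{equation}
[X,Y](w)+[X,Z](w')\le r_X\|w+w'\|_s+r_Y\|w\|_s+r_Z\|w'\|_s. \label{eq:three}
\end{equation}

The \emph{overlap} $\mu(u,v)\le1$ of two dual unit vectors is defined by
$\mu(u,v)^s=\sum_j\min(|u_j|,|v_j|)^s$. To \emph{separate} $u$ and $v$ is to set $v_j$ to zero
where $|u_j|\ge|v_j|$, and $u_j$ to zero elsewhere. The resulting vectors $u^\circ,v^\circ$ have
disjoint supports and norms at most $1$. They are within $\mu(u,v)$ of $u$ and $v$
respectively.

In (\ref{eq:cert}), let $A=P(\zeta=1)$ and $B=P(\zeta=-1)$. Let $(X,u)$ and $(Y,v)$ be
independent, and distributed as the sample member and the vector given $\zeta=1$ and
$\zeta=-1$ respectively (arbitrarily, if the condition has probability zero). Primes on $X$,
$Y$ and $v$ denote independent copies. Put $\bar r_X=\E r_X$, $\bar r_Y=\E r_Y$ and
$M=A\bar r_X+B\bar r_Y$. Then, for every hypercube $W$,
\begin{equation}
A\,\E[X,W](u)+B\,\E[W,Y](v)\ge(2-\varepsilon)M. \label{eq:C}
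\end{equation}

\medskip\noindent{\it Step 1: four choices of $W$.}
Taking for $W$ a sample member of radius $1$ gives $M+1\ge(2-\varepsilon)M$, that is,
\begin{equation}
A(\bar r_X-1)+B(\bar r_Y-1)=M-1\le\varepsilon M. \label{eq:M}
\end{equation}
So $\varepsilon\ge0$ and $M\to1$. Taking $W=[-te_j,te_j]$ with $t\to\infty$ gives
\begin{equation}
A\,\E|u_j|\le B\,\E|v_j|. \label{eq:bal}
\end{equation}
We sum over $j$ and use $\|u\|_1\ge1$ and $\|v\|_1\le\kappa$. This yields $A\le\kappa B$, so
\begin{equation}
B\ge1/(\kappa+1). \label{eq:B}
\end{equation}
In particular $\bar r_Y$ stays bounded, by (\ref{eq:M}). Finally, define
$$
U=\E[X,Y](u),\ \ V=\E[X,Y](v),\ \ U'=\E[X,X'](u),\ \ V'=\E[Y',Y](v).
$$
By (\ref{eq:two}), $U,V\le\bar r_X+\bar r_Y$, $U'\le2\bar r_X$ and $V'\le2\bar r_Y$. Taking
$W=Y'$ or $W=X'$ and averaging gives
\begin{equation}
AU+BV'\ge(2-\varepsilon)M,\qquad AU'+BV\ge(2-\varepsilon)M. \label{eq:UV}
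\end{equation}

\medskip\noindent{\it Step 2: $B$ tends to $0$.}
Suppose that $B$ is bounded away from $0$ along a subsequence. There, (\ref{eq:M}) gives
$\E|r_Y-1|=\bar r_Y-1\to0$ and $AU\le2A+o(1)$. So $V'\to2$ by (\ref{eq:UV}). Separate $v$ and
$v'$, and apply (\ref{eq:three}) to $Y'',Y,Y'$ and the two separated vectors. With
(\ref{eq:two}), we get
$$
2V'\le2^{1/s}+2+4\,\E\mu(v,v')+o(1).
$$
Since $2^{1/s}<2$, $\E\mu(v,v')$ is bounded away from $0$, and so is $\E\mu(v,v')^s$.

Let $N$ be the sum of $\min(|v_j|,|v'_j|)^s$ over the indices with $v_jv_j'>0$, and let
$\pi_j^\pm(t)=P(\pm v_j>t^{1/s})$. By independence,
$$
\E N=\sum_j\int_0^1\big((\pi_j^+)^2+(\pi_j^-)^2\big)dt
\ge\frac12\sum_j\int_0^1(\pi_j^++\pi_j^-)^2dt=\frac12\,\E\mu(v,v')^s .
$$
When $v_jv'_j>0$, the $j$th terms of $[Y',Y](v)$ and $[Y,Y'](v')$ cannot both be positive. We
can then set one of $v_j,v'_j$ to zero without decreasing $[Y',Y](v)+[Y,Y'](v')$. Once this is
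done for all such $j$, the $s$th powers of the two norms add up to at most $2-N$. By
(\ref{eq:two}) and concavity,
$$
[Y',Y](v)+[Y,Y'](v')\le2(r_Y+r_{Y'})(1-N/2)^{1/s}.
$$
Thus $2V'\le4-\frac2s\E N+o(1)$, which contradicts $V'\to2$.

\medskip\noindent{\it Step 3: the constants.}
We now have $A\to1$, and $\bar r_X\to1$ by (\ref{eq:M}). So (\ref{eq:UV}) gives
\begin{equation}
U\ge2-o(1),\qquad U'\ge2-o(1),\qquad \varepsilon M\ge B(2\bar r_Y-V). \label{eq:fin}
\end{equation}
For any fixed $w$ with $\|w\|_s=1$, H\"older's inequality and (\ref{eq:bal}) give
$$
\E\mu(u,w)^s\le\sum_j|w_j|^{s-1}\E|u_j|\le\frac BA\,\big\|(\E|v_j|)_j\big\|_s\le\frac BA .
$$
Write $\mu=\mu(u,v)$. Conditioning on $(Y,v)$ shows that
$\E r_Y\mu\le\bar r_Y(B/A)^{1/s}\to0$. Also $\E r_X\mu$ and $\E r_{X'}\mu$ are at most
$\bar r_X-1+\E\mu\to0$. By (\ref{eq:two}), separating $u$ and $v$ therefore changes $U$, $U'$
and $V$ by $o(1)$.

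Fix $T>0$. Apply (\ref{eq:three}) to $X,X',Y$ with $w=Tu^\circ$ and
$w'=\gamma u^\circ+v^\circ$. The choice of $\gamma$ ensures that $\|w'\|_s\le2$, so
$$
TU'+\gamma U+V\le\big((T+\gamma)^s+1\big)^{1/s}+T+2\bar r_Y+o(1).
$$
By (\ref{eq:fin}),
$$
\liminf(2\bar r_Y-V)\ge\gamma+(T+\gamma)-\big((T+\gamma)^s+1\big)^{1/s},
$$
and the right side tends to $\gamma$ as $T\to\infty$. With (\ref{eq:B}) and (\ref{eq:fin}),
this proves that $\liminf\kappa\varepsilon\ge\gamma$.

If all radii equal $1$, apply instead (\ref{eq:two}) to the vector $Tu^\circ+v^\circ$. This
gives $TU+V\le2(T^s+1)^{1/s}+o(1)$ for every $T$, hence $\limsup V\le0$. Now (\ref{eq:B}) and
(\ref{eq:fin}) prove that $\liminf\kappa\varepsilon\ge2$. \cqfd

\section{Concluding remarks} \label{sec:conclu}

Our bounds apply to clustering, class by class. For any number of classes, requiring hypercubes
as prototypes multiplies the optimal $L_p$ criterion by at most $R_p$. For two variables and
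the Euclidean norm, the inertia $S_2^2$ can thus increase by a factor $(9+4\sqrt2)/9$, or about
$63\%$, and by no more. With many variables this factor approaches $4$, which is the guarantee
already obtained by taking the best observation of each class as its prototype.

Theorem \ref{th:norm} bears on the choice of the distance. If the centrocube is to be a true
Hausdorff centre for every sample, one must use the maximum norm, after any rescaling of the
variables.

We have not determined the exact Euclidean value of $R_p$ for fixed $k\ge3$, nor the sharp
asymptotics for $q=1$.

\appendix
\section*{Appendix: Construction of the rectangle of Theorem \ref{th:plane}}

We fix a compact set $K\subset\R^2$ and a finite sample of rectangles. We may assume that
$r=D(X,K)$ is positive for each sample member $X$, since otherwise $C=K$ will do. Here
$|\cdot|$ is the Euclidean norm, $\one=(1,1)$, and a \emph{direction} is a unit vector
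$u\ge0$. Inequalities and positive parts of vectors are taken coordinate-wise. We use the
constants
$$
\lambda=\frac{1+2\sqrt2}3,\qquad \omega_1=\frac{4+\sqrt2}6,\qquad \omega_2=\frac{4-\sqrt2}6,
$$
$$
a=3(1-\omega_1)=0.29289\ldots,\quad \alpha=1-a\omega_1=0.73570\ldots,\quad
\beta=a\omega_2=0.12622\ldots
$$
They satisfy $\omega_1^2+\omega_2^2=1$, $\omega_1+\omega_2=4/3$ and
$\lambda=\sqrt2\,\omega_1=\alpha+\beta+\sqrt2\,a$.

Let $O$ be the smallest rectangle containing $K$. Number its sides $1,2,3,4$ cyclically, with
outer unit normals $n_j$, and call its corners $12,23,34,41$. A sample member is described by
the numbers $x_j=h_X(n_j)-h_O(n_j)$. At the corner $\sigma=jj'$ we write
$x_\sigma=(x_j,x_{j'})$. The rectangle $C$ will be obtained by moving side $j$ of $O$ inward by
a shift $y_j\ge0$. By (\ref{eq:supp}), $D(X,C)\le\lambda r$ holds as soon as, at each corner,
$$
(\mathrm A_\sigma)\quad |(x_\sigma+y_\sigma)^+|\le\lambda r,
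\qquad\qquad
(\mathrm B_\sigma)\quad |(-x_\sigma-y_\sigma)^+|\le\lambda r .
$$

For $u\in\R_+^2$, let $g_\sigma(u)=(h_O-h_K)(u_1n_j+u_2n_{j'})$. This is the minimum over
$z\in K$ of $\ps u{\Delta(z)}$, where $\Delta(z)\ge0$ is the pair of distances from $z$ to the
sides $j$ and $j'$. So $g_\sigma$ is nonnegative, nondecreasing, homogeneous, and zero on the
axes. For every direction $u$, (\ref{eq:supp}) gives
\begin{equation}
|\ps u{x_\sigma}+g_\sigma(u)|\le r. \label{eq:P1}
\end{equation}
In particular $|x_j|\le r$ and $|x_\sigma^+|\le r$. With $G_\sigma=g_\sigma(\one)$, we also get
\begin{equation}
-r-G_\sigma\max u\ \le\ \ps u{x_\sigma}\ \le\ r-G_\sigma\min u. \label{eq:P2}
\end{equation}

We measure how far $K$ stays from the corner $\sigma$ by
$$
\rho_\sigma=3\min\{g_\sigma(\omega_1,\omega_2),\,g_\sigma(\omega_2,\omega_1)\},
\qquad t_\sigma=(1-\omega_1)\rho_\sigma .
$$
(If $K$ is $O$ with this corner rounded off by a quarter circle, then $\rho_\sigma$ is the
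radius of the circle.) By (\ref{eq:P1}), for the two sides $j,j'$ of $\sigma$ in either order,
\begin{equation}
t_\sigma\le a(r-\omega_1x_j-\omega_2x_{j'}),\quad\mbox{that is,}\quad
x_j+t_\sigma\le\alpha x_j+ar-\beta x_{j'}. \label{eq:P3}
\end{equation}
Use this for side $1$ at corner $41$ and for side $2$ at corner $23$. Then apply (\ref{eq:P2})
at the corners $12$ and $34$. For every direction $u$, we obtain
\begin{equation}
\ps u{x_{12}+(t_{41},t_{23})}\le\lambda r-\alpha G_{12}\min u+\beta G_{34}\max u.
\label{eq:P4}
\end{equation}
In the same way,
\begin{equation}
\ps u{x_{34}+(t_{23},t_{41})}\le\lambda r-\alpha G_{34}\min u+\beta G_{12}\max u.
\label{eq:P5}
\end{equation}

The next lemma says which shifts are large enough.

\begin{lemma} \label{lem:B}
Let $0\le\delta\le t_\sigma/4$. If one shift at $\sigma$ is at least $t_\sigma-\delta$ and the
other is at least $t_\sigma+1.03\,\delta$, then $(\mathrm B_\sigma)$ holds for every sample
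member.
\end{lemma}
{\it Proof: }
We drop the index $\sigma$. Since $\delta\le(1-\omega_1)\rho/4$, we have
$2.0609\,\delta\le0.06\,\omega_1\rho$. Therefore
$$
|(\rho\one-y)^+|^2\le(\omega_1\rho+\delta)^2+(\omega_1\rho-1.03\,\delta)^2
\le2\omega_1^2\rho^2=\lambda^2\rho^2 .
$$
If $r\le\rho$, the claim follows from $-x-y\le r\one-y\le\frac r\rho(\rho\one-y)$.

If $r>\rho$, write $-x=\rho\one+(r-\rho)\xi$, so that $\xi\le\one$. Let $u$ be the direction
attaining the minimum that defines $\rho$. By (\ref{eq:P1}), $\ps u{-x}\le r+\rho/3$. Since
$\ps u\one=4/3$, this means that $\ps u\xi\le1$, so one coordinate of $\xi$ is at most $3/4$.
Hence $|\xi^+|\le5/4<\lambda$, and $|(-x-y)^+|\le\lambda\rho+\lambda(r-\rho)$. \cqfd

\medskip

Put $b=3/8$, so that $b/a>1.28$. We say that a real number $y_j$ is \emph{controlled by} a
corner $\sigma$ of side $j$ if $y_j\le(b/a)t_\sigma$. It is \emph{controlled} if this holds for
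at least one of the two corners of side $j$.

\begin{lemma} \label{lem:A}
Suppose that both shifts at $\sigma$ are controlled, and that
$\ps u{x_\sigma+y_\sigma}\ge\lambda r$ for some sample member and some direction $u$. Then
$\min u>0.15$, and neither shift is controlled by $\sigma$ itself.
\end{lemma}
{\it Proof: }
Take $\sigma=12$ and $r=1$. Put $\alpha'=1-b\omega_1=0.66161\ldots$ and
$\beta'=b\omega_2=0.16161\ldots$ If $y_j$ is controlled by the corner shared with side $j'$,
then (\ref{eq:P3}) gives
$$
x_j+y_j\le\alpha'x_j+b-\beta'x_{j'}\le\alpha'x_j+b+\beta' .
$$
So $\lambda\le\alpha'+(b+\beta')\|u\|_1$. This gives $\|u\|_1>1.145$, which forces
$\min u>0.15$.

Suppose now that $y_1$, say, is controlled by the corner $12$. Then
\begin{equation}
\lambda\le\alpha'u_1x_1+(\alpha'u_2-\beta'u_1)x_2+bu_1+(b+\beta')u_2. \label{eq:self}
\end{equation}
\begin{itemize}
\item If $\alpha'u_2\le\beta'u_1$, we use $x_1\le1$, $x_2\ge-1$ and $b+\beta'<\alpha'$. The
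right side of (\ref{eq:self}) is then at most $\alpha'+\beta'+b<1.2$.
\item Otherwise, since $|x_{12}^+|\le1$, the first two terms add up to at most
$$
\big(\alpha'^2-2\alpha'\beta'u_1u_2+\beta'^2u_1^2\big)^{1/2}
\le\alpha'-\beta'u_1u_2+0.02\,u_1^2 .
$$
We use $u_2(1-u_1)\le1-u_1$ and $u_2\le1-u_1^2/2$. The right side of (\ref{eq:self}) is then at
most
$$
\alpha'+\beta'+b+(b-\beta')u_1-\Big(\frac b2-0.02\Big)u_1^2
\le1.2+0.214\,u_1-\frac{u_1^2}6<1.27 .
$$
\end{itemize}
Both cases contradict $\lambda>1.276$. \cqfd

\medskip

Controlled shifts always define a rectangle. Indeed, let $w$ be the length of the shorter side
of $O$. Since $K$ meets every side of $O$, we have $g_\sigma(u)\le w$ for every direction $u$.
So $t_\sigma\le aw$, and a controlled shift is at most $3w/8\le w/2$.

The shifts are now chosen as follows.
\begin{enumerate}
\item Let $y_j^0$ be the larger of the two numbers $t_\sigma$ at the corners of side $j$. Let
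$\delta\ge0$ be the least number such that the shifts $y_j^0-\delta$ satisfy
$(\mathrm A_\sigma)$ for all corners and all sample members. If $\delta=0$, take $y=y^0$. Lemma
\ref{lem:B} gives all the conditions $(\mathrm B_\sigma)$, and we are done.

\item If $\delta>0$, one of the conditions $(\mathrm A_\sigma)$ is an equality. After
renumbering and scaling, this happens at $\sigma=12$, for a member with $r=1$. Put
$y_j=y_j^0-\delta$ for $j=1,2$, and $u=(x_{12}+y_{12})^+/\lambda$. Lemma \ref{lem:A} shows that
$y_1,y_2>t_{12}\ge0$. Consequently,
$$
y_1=t_{41}-\delta,\qquad y_2=t_{23}-\delta .
$$

\item We show that $\delta$ is small. By (\ref{eq:P3}), $x_j+y_j+\delta\le\alpha x_j+a+\beta$
for $j=1,2$. Hence $\lambda\le\alpha+(a+\beta-\delta)\|u\|_1$. As $\|u\|_1\le\sqrt2$, it
follows that
\begin{equation}
\delta<0.037,\qquad \|u\|_1>1.289,\qquad 0.35<\min u\le\max u<0.94. \label{eq:num}
\end{equation}
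In particular $x_1+y_1$ and $x_2+y_2$ are positive. By the Cauchy--Schwarz inequality,
$$
(x_2+y_2)^2\le(\alpha x_2^++a+\beta)^2\le(x_2^+)^2+\frac{(a+\beta)^2}{1-\alpha^2}
\le(x_2^+)^2+0.383 .
$$
Also $(x_1+y_1)^2\le(x_1^+)^2+2y_1+y_1^2$. Adding the two gives
$\lambda^2\le(1+y_1)^2+0.383$, so $y_1>0.115>3\delta$. The same holds for $y_2$. Thus
\begin{equation}
\delta\le\min(t_{41},t_{23})/4. \label{eq:small}
\end{equation}

\item We show that $K$ stays far from the opposite corner. The left side of (\ref{eq:P4}) is
$\lambda+\delta\|u\|_1$. So (\ref{eq:num}) gives
$0.94\,\beta G_{34}\ge1.289\,\delta+0.35\,\alpha G_{12}$, and hence
\begin{equation}
\alpha G_{34}\ge7.9\,\delta+G_{12}. \label{eq:far}
\end{equation}

\item This leaves room to enlarge the two remaining shifts. Set
$$
y_3=\max(t_{34},\,t_{23}+1.03\,\delta),\qquad y_4=\max(t_{34},\,t_{41}+1.03\,\delta).
$$
By (\ref{eq:small}) and Lemma \ref{lem:B}, the four conditions $(\mathrm B_\sigma)$ hold (at
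the corners $12$ and $34$, use the lemma with $\delta=0$). All four shifts are controlled,
since $1+1.03/4<1.28$.

Condition $(\mathrm A_{12})$ holds by the definition of $\delta$. Conditions $(\mathrm A_{41})$
and $(\mathrm A_{23})$ hold by Lemma \ref{lem:A}, because $y_1$ is controlled by the corner
$41$ and $y_2$ by the corner $23$.

\item Suppose that $(\mathrm A_{34})$ fails. Then $\ps v{x'_{34}+y_{34}}>\lambda r'$ for a
sample member $X'$ and a direction $v$. By Lemma \ref{lem:A}, $\min v>0.15$ and
$y_3,y_4>t_{34}$. So $y_{34}=(t_{23},t_{41})+1.03\,\delta\one$. Now (\ref{eq:P5}) and
(\ref{eq:far}) give
$$
\ps v{x'_{34}+y_{34}}-\lambda r'
\le\big(1.03\,\|v\|_1-7.9\min v\big)\delta+(\beta-\min v)\,G_{12}.
$$
Both coefficients are negative, since $\|v\|_1\le1+\min v$ and $\min v>0.15$. This is a
contradiction.
\end{enumerate}
All eight conditions hold, so $D(X,C)\le\lambda D(X,K)$ for every sample member. \cqfd

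\section*{References}
\begin{description}
\item Bohnenblust, F. (1938). Convex regions and projections in Minkowski spaces.
{\it Ann. of Math.} 39, 301--308.
\item Bynum, W.L. (1972). A class of spaces lacking normal structure.
{\it Compositio Math.} 25, 233--236.
\item Chavent, M. (2004). An Hausdorff distance between hyper-rectangles for clustering
interval data. In {\it Classification, Clustering, and Data Mining Applications}, Springer.
\item Chavent, M. and Saracco, J. (2008). On central tendency and dispersion measures for
intervals and hypercubes. arXiv:0804.2247.
\item Franchetti, C. and Furi, M. (1972). Some characteristic properties of real Hilbert
spaces. {\it Rev. Roumaine Math. Pures Appl.} 17, 1045--1048.
\item Gr\"unbaum, B. (1959). On some covering and intersection properties in Minkowski spaces.
{\it Pacific J. Math.} 9, 487--494.
\item Gr\"unbaum, B. (1960). Some applications of expansion constants.
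{\it Pacific J. Math.} 10, 193--201.
\item Ivanov, A., Tropin, A. and Tuzhilin, A. (2016). Fermat--Steiner problem in the metric
space of compact sets endowed with Hausdorff distance. arXiv:1601.03852.
\item van Kreveld, M., Miltzow, T., Ophelders, T., Sonke, W. and Vermeulen, J.L. (2020).
Between shapes, using the Hausdorff distance. arXiv:2009.14719.
\end{description}

\end{document}
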